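# Test No Longer than you Train: Sharp Bounds on Inner Iterations Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit models are trained with a fixed number $N$ of iterations of an inner solver. Ramzi et al. (2023) proved that an overparametrized affine model cannot lower its training loss by changing $N$ afterwards. They also stated that a randomly parametrized model missing a fraction $\varepsilon$ of its parameters gains $O(\varepsilon)$. We determine the true worst-case order of this expected gain, for symmetric inner problems and smooth outer losses of condition number $\kappa$. More iterations gain $\Theta(\min\{1,\kappa\varepsilon\}^2)$ of the initial loss, whatever $N$ and with no restriction on the inner conditioning. Fewer iterations gain $\Theta(\min\{1,\kappa N^2\varepsilon\})$. The linear bound therefore becomes quadratic in one direction and is false in the other. We also separate the two usual training methods: with a single missing parameter in dimension $d$, extra iterations gain $O(d^{-2})$ after unrolling, but can gain a constant after implicit differentiation.

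## 1 Introduction

Deep Equilibrium Networks (DEQs; Bai et al., 2019) and implicit meta-learning (Rajeswaran et al., 2019) define their output as a root of an inner problem $f(z,\theta)=0$. Training replaces this root by the $N$-th iterate $z_N(\theta)$ of a solver, and computes

$$\theta^{\star,N}\in\arg\min_\theta\ \ell(z_N(\theta)).\tag{P}$$

The fitted model can then be run with $N'=N+\Delta N$ iterations. This is often presented as a way to buy accuracy with computation (Gilton et al., 2021). Ramzi et al. (2023) examined that view through the change in training loss

$$D(N,\Delta N)=\ell(z_{N'}(\theta^{\star,N}))-\ell(z_N(\theta^{\star,N})).$$

We call $-D$ the *gain*. They showed that overparametrized affine models never have a positive gain, and named this Inner Iterations Overfitting (I2O).

Their argument is that the loss is already minimal after training. It needs as many parameters as inner variables over the whole training set, which is rarely the case. For smaller models they give an average-case bound, linear in the fraction of missing parameters.

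> **Question.** How large can the gain be when the model falls short of overparametrization?

Our contributions are the following:

- A **quadratic law for more iterations**, with a matching lower bound (Theorem 1). It holds for all smooth strongly convex losses, and even when training leaves almost all of the loss in place. I2O therefore has a cause other than fitting the data.
- The **sharp order for fewer iterations** (Theorem 1). One missing parameter allows a constant gain, which disproves the earlier average-case bound (Corollary 2).
- A **separation between implicit differentiation and unrolling** (Theorem 7). Their equivalence for overparametrized models does not survive the loss of one parameter.

## 2 Background on inner iterations overfitting

**Affine models.** We use the model of Ramzi et al. (2023):

$$f(z,\theta)=K_{\rm in}^\top(Bz+U\theta+c),\qquad z_{n+1}=z_n-\eta f(z_n,\theta).$$

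Here $K_{\rm in},B\in\mathbb R^{d\times d_z}$, $U\in\mathbb R^{d\times p}$, and $z_0$ does not depend on $\theta$. Set $H=BK_{\rm in}^\top$, $W=I-\eta H$ and $b=Bz_0+c$. By induction,

$$z_n(\theta)=z_0+K_{\rm in}^\top y_n(\theta),\qquad y_n(\theta)=-\eta\sum_{j=0}^{n-1}W^j(U\theta+b).\tag{1}$$

The model is overparametrized when $U$ is surjective. We study $p<d$ and write

$$k=d-p,\qquad \varepsilon=k/d.$$

Let $\varphi(y)=\ell(z_0+K_{\rm in}^\top y)$. Gains are measured against the excess loss before training, $\ell_0=\ell(z_N(0))-\min\varphi$. The problem is *centered* if $b=0$, in which case $z_N(0)=z_0$.

**Known bounds.** Ramzi et al. (2023) take $\ell(z)=\frac12\|K_{\rm out}z-\omega\|^2$. Their main theorem bounds the gain by the excess loss left after training, which they compute explicitly. Their average-case corollary states that, for Gaussian $U$, invertible $K_{\rm in}$ and strongly convex $\ell$,

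$$\mathbb E_U[-D(N,\Delta N)]\le\frac\varepsilon2\Big(\rho(K_{\rm out})\max_n\|z_n(0)\|^2+\|\omega\|^2\Big),\tag{2}$$

where $\rho$ is the spectral radius. When $c=z_0=0$ and $K_{\rm out}$ is invertible, the right-hand side is $\varepsilon\ell_0$.

## 3 Theory of nearly overparametrized implicit models

We begin with some intuition. Missing parameters impose $k$ random constraints on the output, which create both a bias and a noise. Stopping early shrinks the output and can remove the noise. Running longer amplifies the noise, so it can only help by correcting the bias.

The bias can be large in the directions where the solver is fast. But if these directions are still moving, the slow ones are moving more, and the added noise offsets the correction. What remains is a bias of relative size $\kappa\varepsilon$, and removing it gains its square.

**Main result and corollaries.** We make three assumptions.

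**Assumption 3.1** (Symmetric inner problem). $H$ is symmetric positive definite and $0<\eta\le1/\|H\|$.

This covers gradient descent on a strongly convex quadratic with $K_{\rm in}=I$. It also covers the least-squares problems $B=K_{\rm in}$ of Vicol et al. (2022). The condition number of $H$ is arbitrary.

**Assumption 3.2** (Outer loss). $\varphi$ is $C^2$ and $(L/\kappa)I\preceq\nabla^2\varphi\preceq LI$ for some $L>0$.

This includes the quadratic losses of (2), and also ridge-regularized cross-entropy.

**Assumption 3.3** (Random parametrization). $U$ has i.i.d. $\mathcal N(0,1)$ entries, and all other data are deterministic.

For given $(d,p,N,\kappa)$, define

$$\Gamma_+=\sup\ \sup_{\Delta N>0}\frac{\mathbb E[-D(N,\Delta N)]}{\ell_0},\qquad \Gamma_-=\sup\ \max_{-N<\Delta N<0}\frac{\mathbb E[-D(N,\Delta N)]}{\ell_0}.$$

The outer suprema run over centered problems with $\ell_0>0$ that satisfy the three assumptions.

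> **Theorem 1** (Sharp order of the gain). Let $0<\varepsilon\le1/2$ and $\kappa\ge1$. For every $N\ge1$,
> $$\frac{\min\{1,\kappa\varepsilon\}^2}{384^2}\le\Gamma_+\le\min\{1,30\kappa\varepsilon\}^2.$$
> For every $N\ge2$,
> $$\frac{\min\{1,\kappa N^2\varepsilon\}}{200}\le\Gamma_-\le\min\{1,\kappa N^2\varepsilon\}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

The upper bound on $\Gamma_+$ is the main difficulty, because it cannot be obtained from the loss left after training. For $\kappa=1$ and any $\varepsilon>0$, that loss can be arbitrarily close to $\ell_0$ when $N$ is large (Section 4). Extra iterations still recover at most $900\varepsilon^2\ell_0$ of it.

**Corollary 2** (One missing parameter). Let $\kappa=1$, $d\ge50$, $p=d-1$ and $N>\sqrt{d-1}$. Then

$$\Gamma_+\le900/d^2\qquad\text{and}\qquad\Gamma_-\ge1/49.$$

The second bound is achieved with $K_{\rm in}=K_{\rm out}=I$ and $c=z_0=0$. Hence (2) is false.

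*Proof.* The first bound is Theorem 1. For the second, take $\gamma=1$ and $\Lambda=p$ in (5) below. The expected gain is at least $(1-1/p)\ell_0/48\ge\ell_0/49$, whereas (2) allows only $\ell_0/d$. ∎

The proof of (2) treats the range of $CU$, for a fixed invertible $C$, as uniformly distributed. This requires $C$ to be a multiple of an orthogonal matrix. The main theorem and the overparametrization corollary of Ramzi et al. (2023) do not use that step.

The quadratic law extends to problems that are not centered, up to a term of order $1/d$.

**Proposition 3** (Arbitrary offset). Under Assumptions 3.1–3.3, let $\Delta N\ge0$ and set

$$r=\sqrt{2\kappa\ell_0/L}+\|y_N(0)\|,\qquad\bar\sigma=\|y_{N'}(0)-y_N(0)\|.$$

Then

$$\mathbb E[-D(N,\Delta N)]\le L\Big(450\,\kappa\varepsilon^2r^2+\frac{42\,r\bar\sigma}{d}\Big).$$

In high dimension, choosing $N'$ after seeing the fitted model does not help either.

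**Corollary 4** (Tuning after training). There is an absolute constant $C$ such that, for centered problems satisfying Assumptions 3.1–3.3 with $d\ge3$,

$$\mathbb E\max_{N\le N'\le N_{\max}}[-D(N,N'-N)]\le\Big((30\kappa\varepsilon)^2+C\kappa^2NN_{\max}^2\sqrt{\tfrac{\log N_{\max}}d}\Big)\ell_0.$$

The proof combines Proposition 3 with concentration of measure, and is given in Appendix A.4.

## 4 The gain on explicit instances

All our lower bounds come from one family. Take $K_{\rm in}=I$, $c=z_0=0$, $\eta=1$ and $B=I-W$. Split $z=(z^{(1)},z^\perp)\in\mathbb R\times\mathbb R^{d-1}$ and let

$$W=\mathrm{diag}(w_1,w_2I_{d-1}),\qquad \ell^\gamma(z)=\tfrac12(z^{(1)}-1)^2+\tfrac\gamma2\|z^\perp\|^2.$$

Then $\ell_0=1/2$. Assumptions 3.1 and 3.2 hold when $w_1,w_2\in[0,1)$ and $1\le\gamma\le\kappa$. With $G_n(w)=\sum_{j=0}^{n-1}w^j$, set

$$\Lambda=\Big|\frac{G_N(w_2)}{G_N(w_1)}\Big|^2,\qquad m_i=\frac{G_{N'}(w_i)}{G_N(w_i)}.$$

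For use in Section 5, we let the fitted loss differ from the evaluated one.

**Lemma 5** (Two-speed instances). Let $\theta$ minimize $\ell^{\gamma'}(z_N(\theta))$, and evaluate $D$ at this $\theta$ with the loss $\ell^\gamma$. Let $P$ be the orthogonal projector on $\mathrm{range}(U)$, assume $P_{11}>0$, and put $Y=\gamma'\Lambda(1-P_{11})/P_{11}$. Then

$$\frac{-D}{\ell_0}=\frac{\big[2(m_1-1)+\frac\gamma{\gamma'}(1-m_2^2)\big]Y-(m_1-1)^2}{(1+Y)^2}.\tag{3}$$

For Gaussian $U$, we have $Y=uF$, where $u=\gamma'\Lambda k/p$ and $F$ has the Fisher distribution $F(k,p)$. Moreover,

$$\mathbb E\frac Y{(1+Y)^2}\ge\frac{\min\{u,1/u\}}{48}.\tag{4}$$

The proof is in Appendix B.

**Fewer iterations.** Take $w_1=0$, $N'=1$ and $\gamma'=\gamma$. The solver reaches the target direction in one step and then only accumulates noise. As $w_2$ varies, $\Lambda$ takes every value in $[1,N^2)$. Since $m_1=1$ and $m_2^2=1/\Lambda$,

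$$\frac{\mathbb E[-D]}{\ell_0}\ge\Big(1-\frac1\Lambda\Big)\frac{\min\{u,1/u\}}{48},\qquad u=\frac{\gamma\Lambda k}p.\tag{5}$$

The loss left after training is $\ell_0Y/(1+Y)$, which tends to $\ell_0$ as $\Lambda\to\infty$ with $d,p$ fixed. Stopping early removes a fraction $(1-1/\Lambda)/(1+Y)$ of it. This fraction tends to one in probability when $\Lambda\to\infty$ and $u\to0$. So the main theorem of Ramzi et al. (2023) is asymptotically attained for Gaussian $U$, by running fewer iterations.

**More iterations.** The quadratic law needs both the randomness of $U$ and a restriction on $H$.

**Proposition 6.** Let $0<\varepsilon\le1/2$. There are centered problems with $\kappa=1$ and the following properties.

1. For every $N$, Assumption 3.1 holds and some deterministic $U$ gives $-D(N,N)\ge\ell_0/13$.
2. For odd $d$ and $N=\lceil\sqrt{p/k}\rceil+1$, the matrix $W$ is a normal, nonsymmetric strict contraction, and Gaussian $U$ gives $\mathbb E[-D(N,N)]\ge\ell_0/1296$.

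The second example shows that (2) also fails for $\Delta N>0$.

## 5 Implicit differentiation versus unrolling

Problem (P) is what training by unrolling solves. Training with the implicit function theorem (IFT) instead descends along

$$-\big(\partial_zf(z_N,\theta)^\dagger\,\partial_\theta f(z_N,\theta)\big)^\top\nabla\ell(z_N).\tag{6}$$

Ramzi et al. (2023) show that for surjective $U$ this also leads to a solution of (P), so that both methods are equally subject to I2O.

Define $\Gamma_+^{\rm IFT}$ like $\Gamma_+$, with $\theta^{\star,N}$ replaced by the limit of IFT descent. We restrict the supremum to problems on which, almost surely, this descent converges to a unique limit for all small enough step sizes.

**Theorem 7** (Separation of IFT and unrolling). Let $\kappa=1$ and $N\ge1$, so that $\Gamma_+\le900\varepsilon^2$.

1. If $0<\varepsilon\le10^{-4}$, then $\Gamma_+^{\rm IFT}\ge10^{-4}$. This includes $p=d-1$ for all $d\ge10^4$.
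2. If $k\to\infty$ and $\varepsilon\to0$, then $\liminf\Gamma_+^{\rm IFT}\ge1$.

The proof is in Appendix C. In these examples the inner problem is ill conditioned, and IFT descent minimizes a reweighted loss. The resulting model is underfitted at $N$ iterations, and extra iterations repair it. The theorem does not say that it ends up better than the unrolled model.

## 6 Conclusion

Short of overparametrization, I2O is one-sided. For symmetric inner problems, the worst-case expected gain from more iterations vanishes exactly when $\kappa\varepsilon\to0$, and it does so quadratically. For fewer iterations the condition is $\kappa N^2\varepsilon\to0$. For IFT training, no bound that depends only on $\kappa$ and $\varepsilon$ can vanish with $\varepsilon$.

Like the theory they sharpen, these results concern affine inner problems and the loss used for training. We have not optimized the constants, and we do not claim that the remainder in Corollary 4 is sharp.

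## Appendix A. Proof of the upper bounds

We rescale $\ell$ so that $L=1$. We use two formulas of Gaussian integration by parts. Let $x\sim\mathcal N(0,I_d)$, and let $q:\mathbb R^d\to\mathbb R^d$ be weakly differentiable, with $q(x)$ and its Jacobian $\nabla q(x)$ square integrable. Then

$$\mathbb E[x^\top q-\operatorname{div}q]=0,\tag{7}$$

$$\mathbb E\big[(x^\top q-\operatorname{div}q)^2\big]=\mathbb E\big[\|q\|^2+\operatorname{tr}((\nabla q)^2)\big].\tag{8}$$

See Stein (1981) and Bellec and Zhang (2021, Theorem 2.1(iii)).

### A.1 A property of the solver

For $w\in[0,1)$ and $N'\ge N$, let

$$a(w)=\frac1N\sum_{j=0}^{N-1}w^j,\qquad s(w)=\frac{w^N-w^{N'}}{1-w^N},\qquad t(w)=\frac{s(w)}{a(w)^2}.$$

The function $a$ is nondecreasing, with values in $[1/N,1]$.

**Lemma A.1.** We have $t(w)\le1+s(w)$. If $w\le w'$, then $t(w)\le4t(w')$.

*Proof.* The arithmetic–geometric mean inequality gives $a^2\ge w^N$. Also $s(1-w^N)\le w^N$. Hence $s\le w^N(1+s)\le a^2(1+s)$, which is the first claim.

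The second claim is trivial for $w=0$. Otherwise write $w=e^{-x/N}$. Then

$$t(w)=\Big(\frac1N\sum_{j=0}^{\Delta N-1}w^j\Big)\,\alpha(x)^{-3},\qquad \alpha(x)=e^{x/3}a(w)=\frac1N\sum_{j=0}^{N-1}e^{x(1/3-j/N)}.$$

The first factor is nondecreasing in $w$. Since $a(w)\ge(1-e^{-x})/x\ge1/(1+x)$, we have

$$\alpha(x)^3\ge\frac{e^x}{(1+x)^3}\ge\frac{e^2}{27}>\frac14.$$

The function $\alpha$ is convex and $\alpha(0)=1$. So for $0\le x'\le x$ we get $\alpha(x')^3\le\max\{1,\alpha(x)^3\}\le4\alpha(x)^3$. ∎

### A.2 Proof of Proposition 3

We always have $-D\le\ell_0\le r^2/(2\kappa)$, which suffices if $\kappa\varepsilon>1/30$. So assume $\kappa\varepsilon\le1/30$. Then $d\ge30$, $k\le d/30$ and $\kappa/d\le\kappa\varepsilon\le1/30$.

**Step 1: random constraints.** An orthogonal change of coordinates preserves the assumptions. We may thus take $W=\mathrm{diag}(w_i)$ with $1>w_1\ge\dots\ge w_d\ge0$. Let $A,S,T$ be the diagonal matrices with entries $a_i=a(w_i)$, $s_i=s(w_i)$ and $t_i=t(w_i)$.

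Put $\bar y=y_N(0)$, $y=y_N(\theta^{\star,N})$, $h=y-\bar y$ and $g=\nabla\varphi(y)$. By (1), $y$ minimizes $\varphi$ on $\bar y+A\,\mathrm{range}(U)$, and $y_{N'}(\theta)=(I+S)y_N(\theta)$ for all $\theta$. With $\sigma=\|Sy\|$, strong convexity gives

$$D\ge\langle g,Sy\rangle+\frac{\sigma^2}{2\kappa}.\tag{9}$$

The subspace $\mathrm{range}(U)$ has the same law as $\ker V^\top$, where $V$ is a $d\times k$ standard Gaussian matrix. We work with $V$ from now on. With $X=A^{-1}V$, the optimality conditions are

$$X^\top h=0,\qquad g=X\beta\quad\text{for a unique }\beta\in\mathbb R^k.\tag{10}$$

Since $\langle g,h\rangle=0$, strong convexity gives $\|h\|^2\le2\kappa\ell_0$. Smoothness gives $\|g\|^2\le2\ell_0$. As $\bar\sigma=\|S\bar y\|$, we obtain

$$\max\{\|h\|,\|y\|,\sqrt\kappa\|g\|\}\le r,\qquad\|Sh\|\le\sigma+\bar\sigma.\tag{11}$$

**Step 2: splitting the spectrum.** Let $i_0=\lceil d/2\rceil$. Call the indices $i\le i_0$ *slow* and the others *fast*. Split $S=S_{\rm s}+S_{\rm f}$ and $T=T_{\rm s}+T_{\rm f}$ accordingly. Set $\lambda=\frac d3\min_{i\le i_0}t_i$. Lemma A.1 gives

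$$\|T_{\rm f}\|\le\bar t:=12\lambda/d,\qquad\kappa\bar t\le\lambda/2.\tag{12}$$

Let $V_\flat$ consist of rows $i_0,\dots,d$ of $V$, so that it has $d'\ge d/2$ rows. Let $\tau$ and $\nu\le\tau$ be the trace and the operator norm of $(V_\flat^\top V_\flat)^{-1}$. We claim that

$$(\mathbb E\tau^2)^{1/2}\le3\varepsilon,\qquad\mathbb E\nu\le19/d.\tag{13}$$

Each of the $k$ diagonal entries of this inverse has law $1/\chi^2_n$, with $n=d'-k+1$. Its second moment is $1/((n-2)(n-4))$, and $n-4\ge d/3$. Minkowski's inequality gives the first bound.

For the second, the smallest singular value of $V_\flat$ is below $\sqrt{d'}-\sqrt k-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Since $\sqrt{d'}-\sqrt k\ge\sqrt d/2$, taking $x=\sqrt d/4$ gives $\mathbb P(\nu>16/d)\le e^{-d/32}$. By Cauchy–Schwarz, $\mathbb E\nu\le16/d+3\varepsilon e^{-d/64}\le19/d$.

**Step 3: derivatives.** Define

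$$J=\nabla^2\varphi(y)^{-1},\quad M=(X^\top JX)^{-1},\quad\Psi=JXM,\quad R=J-JXMX^\top J,\quad\xi=\Psi\beta.$$

We have $I\preceq J\preceq\kappa I$, so

$$M\preceq(X^\top X)^{-1}\preceq a_{i_0}^2(V_\flat^\top V_\flat)^{-1},\qquad\Psi^\top\Psi\preceq\kappa M.$$

Also $\|\beta\|^2\le a_{i_0}^2\nu\|g\|^2$ by (10). Therefore

$$\operatorname{tr}M\le a_{i_0}^2\tau,\qquad\|\Psi\|^2\le\kappa a_{i_0}^2\nu\le\kappa\nu,\qquad\|\xi\|\le a_{i_0}^2\nu r.\tag{14}$$

Next, $x^\top Rx=\min_{\beta'}(x-X\beta')^\top J(x-X\beta')$. Hence $R\preceq\kappa I$, and $R$ dominates the orthogonal projector on $\ker X^\top$. That projector has corank $k$, so

$$\operatorname{tr}(T_{\rm s}R)\ge(i_0-k)\min_{i\le i_0}t_i\ge\lambda.\tag{15}$$

By the implicit function theorem, $(y,\beta)$ is $C^1$ in $V$ wherever $V$ has full rank. Differentiating (10) in a direction $\dot X$ gives $\dot X^\top h+X^\top\dot y=0$ and $J^{-1}\dot y=\dot X\beta+X\dot\beta$. Solving,

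$$\dot\beta=-M\dot X^\top h-\Psi^\top\dot X\beta,\qquad\dot y=R\dot X\beta-\Psi\dot X^\top h.$$

Let $V_l$ and $\psi_l$ be the $l$-th columns of $V$ and $\Psi$. Then

$$\frac{\partial y}{\partial V_l}=(\beta_lR-\psi_lh^\top)A^{-1},\qquad\frac{\partial\beta_l}{\partial V_l}=-(M_{ll}h+\beta_l\psi_l)^\top A^{-1}.\tag{16}$$

For $\bullet\in\{{\rm s},{\rm f}\}$, put $q_\bullet=A^{-1}S_\bullet y$. Writing $\operatorname{div}_l$ for the divergence in $V_l$, we have

$$\langle g,S_\bullet y\rangle=\sum_{l=1}^k\beta_lV_l^\top q_\bullet,\qquad\operatorname{div}_lq_\bullet=\beta_l\operatorname{tr}(T_\bullet R)-h^\top T_\bullet\psi_l.\tag{17}$$

We may apply (7) and (8) to $q_\bullet$ and $\beta_lq_\bullet$, conditionally on the other columns. Indeed, the values of $V_l$ for which $V$ loses rank form a subspace of dimension $k-1\le d-2$, which almost every line parallel to an axis avoids. By (11), (14) and (16), these fields and their derivatives are bounded by a deterministic multiple of $1+\tau$, which is square integrable.

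**Step 4: slow directions.** Apply (7) to $\beta_lq_{\rm s}$ and sum over $l$:

$$\mathbb E\langle g,S_{\rm s}y\rangle=\mathbb E\big[\|\beta\|^2\operatorname{tr}(T_{\rm s}R)-(\operatorname{tr}M)\,h^\top T_{\rm s}y-\xi^\top T_{\rm s}(y+h)\big].$$

For every $x$ we have $\|T_{\rm s}x\|\le a_{i_0}^{-2}\|Sx\|$. This cancels the factors $a_{i_0}^2$ in (14). With (11) and (15),

$$\mathbb E\langle g,S_{\rm s}y\rangle\ge\lambda\,\mathbb E\|\beta\|^2-\mathbb E[3\tau r\sigma+\nu r\bar\sigma].\tag{18}$$

The positive term is the cost of amplifying the noise. It will pay for the fast directions.

**Step 5: fast directions.** We show that

$$\mathbb E\langle g,S_{\rm f}y\rangle\ge-\lambda\,\mathbb E\|\beta\|^2-\mathbb E\big[12\varepsilon r\sigma+36\kappa\varepsilon\,\nu r(r+\sigma+\bar\sigma)\big].\tag{19}$$

If $\lambda=0$, then $S_{\rm f}=0$ by (12) and (19) is clear. Assume $\lambda>0$, and set

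$$\zeta_l=V_l^\top q_{\rm f}-\operatorname{div}_lq_{\rm f},\qquad v=\Psi^\top T_{\rm f}h,\qquad\Omega=\kappa\nu\|T_{\rm f}h\|^2.$$

By (14), $\|v\|^2\le\Omega$. By (17) and Young's inequality,

$$\begin{aligned}\langle g,S_{\rm f}y\rangle&=\|\beta\|^2\operatorname{tr}(T_{\rm f}R)+\langle\beta,\zeta-v\rangle\\&\ge\|\beta\|^2\Big(\operatorname{tr}(T_{\rm f}R)-\frac\lambda2\Big)-\frac{\|\zeta\|^2+\Omega}\lambda.\end{aligned}\tag{20}$$

The Jacobian of $q_{\rm f}$ in $V_l$ is $A^{-1}S_{\rm f}(\beta_lR-\psi_lh^\top)A^{-1}$. By cyclicity, the trace of its square is $\operatorname{tr}\big([T_{\rm f}(\beta_lR-\psi_lh^\top)]^2\big)$. Summing (8) over $l$ gives

$$\mathbb E\|\zeta\|^2=\mathbb E\big[k\|q_{\rm f}\|^2+\|\beta\|^2\operatorname{tr}((T_{\rm f}R)^2)-2h^\top T_{\rm f}RT_{\rm f}\xi+\|v\|^2\big].$$

We bound the two middle terms using $0\preceq R\preceq\kappa I$, (12) and (14):

$$\operatorname{tr}((T_{\rm f}R)^2)\le\kappa\bar t\operatorname{tr}(T_{\rm f}R)\le\frac\lambda2\operatorname{tr}(T_{\rm f}R),$$

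$$2|h^\top T_{\rm f}RT_{\rm f}\xi|\le2\kappa\bar t\,\|\beta\|\sqrt\Omega\le\frac{\lambda^2}4\|\beta\|^2+\Omega.$$

Substitute into (20) and use $\operatorname{tr}(T_{\rm f}R)\ge0$:

$$\mathbb E\langle g,S_{\rm f}y\rangle\ge-\lambda\,\mathbb E\|\beta\|^2-\frac1\lambda\mathbb E\big[k\|q_{\rm f}\|^2+3\Omega\big].$$

Finally, (11), (12) and the bound $t_i\le1+s_i$ give

$$\|q_{\rm f}\|^2=\sum_{i>i_0}t_is_iy_i^2\le\bar t\,r\sigma,\qquad\|T_{\rm f}h\|^2\le\bar t\sum_i(1+s_i)h_i^2\le\bar t\,r(r+\sigma+\bar\sigma).$$

Since $\bar t/\lambda=12/d$ and $1/d\le\varepsilon$, this proves (19).

**Step 6: conclusion.** Add (18) and (19). The terms in $\|\beta\|^2$ cancel. Using (9), $\nu\le\tau$ and $36\kappa\varepsilon\le1.2$,

$$\mathbb E[-D]\le\mathbb E\Big[(4.2\tau+12\varepsilon)r\sigma-\frac{\sigma^2}{2\kappa}\Big]+36\kappa\varepsilon r^2\,\mathbb E\tau+2.2\,r\bar\sigma\,\mathbb E\nu.$$

The bracket is at most $\kappa r^2(4.2\tau+12\varepsilon)^2/2$. By (13),

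$$\mathbb E[-D]\le\Big(\frac{24.6^2}2+108\Big)\kappa\varepsilon^2r^2+\frac{42\,r\bar\sigma}d\le450\,\kappa\varepsilon^2r^2+\frac{42\,r\bar\sigma}d.\qquad∎$$

### A.3 Upper bounds in Theorem 1

Both $\Gamma_+$ and $\Gamma_-$ are at most one, since $-D\le\ell_0$. For a centered problem, $\bar\sigma=0$ and $r^2=2\kappa\ell_0$. Proposition 3 then gives $\Gamma_+\le900\kappa^2\varepsilon^2$.

For $\Gamma_-$, let $y^\circ=\arg\min\varphi$, so that $\|y^\circ\|^2\le2\kappa\ell_0$. Let $P$ be the orthogonal projector on $\mathrm{range}(U)$. The point $APA^{-1}y^\circ$ is feasible for training and $\|A\|\le1$, so

$$-D\le\varphi(y)-\min\varphi\le\tfrac12\|(I-P)A^{-1}y^\circ\|^2.$$

Since $\mathbb E[I-P]=\varepsilon I$ and $\|A^{-1}\|\le N$, the expectation is at most $\kappa N^2\varepsilon\ell_0$. ∎

### A.4 Proof of Corollary 4

The case $N_{\max}=N$ is trivial. Write $\mathrm{range}(U)=OE$, with $E$ a fixed subspace and $O$ uniform on $SO(d)$. Then $y=AOx$, where $x$ minimizes $x\mapsto\varphi(AOx)$ on $E$. This function is $(\kappa N^2)^{-1}$-strongly convex, and $\|x\|\le Nr$.

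Replacing $O$ by $O'$ changes its gradient at $x$ by at most $(r+Nr)\|O-O'\|$. So the minimizer moves by at most $2\kappa N^3r\|O-O'\|$, and $y$ is $3\kappa N^3r$-Lipschitz in $O$.

We have $\|I+S\|\le N_{\max}/N$, and $\|\nabla\varphi(y')\|\le\|y'\|+r$ for all $y'$. Hence $y\mapsto\varphi((I+S)y)-\varphi(y)$ is $4(N_{\max}/N)^2r$-Lipschitz on the ball of radius $r$. Each $D(N,N'-N)$ is therefore Lipschitz in $O$ with constant $K=24\kappa^2NN_{\max}^2\ell_0$.

A function on $SO(d)$ that is $K$-Lipschitz for the Frobenius norm exceeds its mean by $x$ with probability at most $\exp(-(d-2)x^2/(24K^2))$ (Meckes, 2019, Theorem 5.17). Take a union bound over at most $N_{\max}$ values of $N'$, integrate the tail, and bound each mean by Proposition 3. ∎

## Appendix B. Proof of the lower bounds

**Proof of Lemma 5.** Among the vectors of $\mathrm{range}(U)$ with first coordinate $x$, the shortest is $xPe_1/P_{11}$. Its other coordinates have squared norm $x^2(1-P_{11})/P_{11}$. By (1), training thus reduces to minimizing

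$$\tfrac12(z^{(1)}-1)^2+\tfrac12Y(z^{(1)})^2.$$

This gives $z^{(1)}=1/(1+Y)$ and $\|z^\perp\|^2=Y/(\gamma'(1+Y)^2)$. Passing to $N'$ iterations multiplies the two blocks by $m_1$ and $m_2$, so

$$2\ell^\gamma(z_{N'})=\frac{(1+Y-m_1)^2+(\gamma/\gamma')m_2^2Y}{(1+Y)^2}.$$

Subtracting this from its value at $m_1=m_2=1$ gives (3).

For Gaussian $U$, $P_{11}$ has law $\mathrm{Beta}(p/2,k/2)$. Hence $(1-P_{11})/P_{11}=(k/p)F$, where $F$ has the law of $Q/Q'$ for independent $Q\sim\chi^2_k/k$ and $Q'\sim\chi^2_p/p$. These variables have mean $1$, second moment at most $3$ and third moment at most $15$. By Cauchy–Schwarz,

$$1=(\mathbb E\,QQ')^2\le\mathbb E\frac{QQ'}{(Q+Q')^2}\cdot\mathbb E\big[QQ'(Q+Q')^2\big]\le48\,\mathbb E\frac F{(1+F)^2}.$$

Inequality (4) follows from $uF/(1+uF)^2\ge\min\{u,1/u\}\,F/(1+F)^2$. ∎

**Lower bound on $\Gamma_+$.** Let $\delta=\min\{1,\kappa k/p\}$. Take $\gamma=\gamma'=\delta p/k$, which lies in $[1,\kappa]$ because $k\le p$. For $0<s\le1/4$, take $w_1=s^{1/N}$, $w_2=w_1^2$ and $N'=2N$. Then

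$$m_1=1+s,\qquad m_2=1+s^2,\qquad\Lambda=\Big(\frac{1+s}{1+w_1}\Big)^2\in[1/4,1].$$

So $u\in[\delta/4,1]$, and the bracket in (3) equals $2s-2s^2-s^4\ge s$. By (4),

$$\mathbb E[-D]/\ell_0\ge s\delta/192-s^2.$$

The choice $s=\delta/384$ gives $(\delta/384)^2$, and $\delta\ge\min\{1,\kappa\varepsilon\}$. ∎

**Lower bound on $\Gamma_-$.** In (5), let $\gamma\in[1,\kappa]$ and $\Lambda\in[9/4,N^2)$. Then $1-1/\Lambda\ge5/9$, and $u$ covers the interval $[9k/(4p),\kappa N^2k/p)$. Its left end is at most $9/4$. So the supremum of $\min\{u,1/u\}$ is at least $\frac49\min\{1,\kappa N^2\varepsilon\}$. We conclude with $\frac59\cdot\frac49\cdot\frac1{48}>\frac1{200}$. ∎

**Proof of Proposition 6.** Take $\gamma=\gamma'=1$ and $N'=2N$.

For item 1, take $s=1/4$, $w_1=s^{1/N}$ and $w_2=w_1^2$. Any value of $P_{11}$ in $(0,1)$ is possible, so we may choose $U$ with $Y=1$. Then (3) equals $(2s-3s^2-s^4)/4>1/13$.

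For item 2, identify $\mathbb R^{d-1}$ with $\mathbb C^{(d-1)/2}$. Take $w_1=0$ and $w_2=2^{-1/N}e^{i\pi/N}$. The proof of Lemma 5 still applies, since multiplication by $G_N(w_2)$ scales all norms by $|G_N(w_2)|$.

As $w_2^N=-1/2$, we have $m_1=1$, $m_2=1/2$ and $\sqrt\Lambda=3/(2|1-w_2|)$. Moreover,

$$1/N\le\operatorname{Im}w_2\le|1-w_2|\le|\log w_2|\le4/N.$$

Since $\sqrt{p/k}\le N\le3\sqrt{p/k}$, it follows that $u\in[9/64,81/4]$. By (3) and (4),

$$\frac{\mathbb E[-D]}{\ell_0}\ge\frac34\cdot\frac4{81}\cdot\frac1{48}=\frac1{1296}.\qquad∎$$

## Appendix C. Implicit differentiation proofs

We use the instances of Section 4 with $\gamma=1$. There $z_N(\theta)=-H^{-1}(I-W^N)U\theta$, and (6) equals

$$-U^\top H^{-1}(z_N(\theta)-e_1)=\nabla_\theta\Big[\tfrac12(z_N(\theta)-e_1)^\top(I-W^N)^{-1}(z_N(\theta)-e_1)\Big].$$

The bracket is a positive multiple of $\ell^{\gamma'}(z_N(\theta))$, with

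$$\gamma'=\frac{1-w_1^N}{1-w_2^N}.$$

It is a strongly convex quadratic in $\theta$, since $U$ is almost surely injective. For small step sizes, IFT descent therefore converges to its unique minimizer, and Lemma 5 applies.

**Proof of Theorem 7, item 1.** Let $s=1/96$, $w_1=s^{1/N}$ and $N'=2N$. For $w_2\in[w_1,1)$, the lower bound on $a$ in the proof of Lemma A.1 gives

$$1\le\Lambda\le a(w_1)^{-2}\le(1+\log96)^2\le31.$$

As $w_2$ goes from $w_1$ to $1$, the quantity $u=\gamma'\Lambda k/p$ moves continuously from $k/p$ to infinity. Choose $w_2$ so that $u=1$. Then $1/\gamma'\le31k/p$, $m_1=1+s$ and $m_2\le2$.

The bracket in (3) is at least $2s-93k/p$, which is at least $s$ when $\varepsilon\le10^{-4}$. Hence

$$\mathbb E[-D]/\ell_0\ge s/48-s^2=1/9216>10^{-4}.\qquad∎$$

**Proof of Theorem 7, item 2.** Fix an integer $m\ge2$. Take $N'=mN$, $w_2=1-x$ and $w_1=1-x(m-1)p/k$. As $x\downarrow0$, we have $\gamma'\to(m-1)p/k$, $\Lambda\to1$ and $m_1,m_2\to m$. Bounded convergence in (3) gives

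$$\Gamma_+^{\rm IFT}\ge\mathbb E\,\frac{(m-1)^2(2F-1)-(m^2-1)(k/p)F}{(1+(m-1)F)^2}.$$

When $k\to\infty$ and $\varepsilon\to0$, we have $F\to1$ in probability and $k/p\to0$. The integrand is uniformly bounded, so the right-hand side tends to $(1-1/m)^2$. Letting $m\to\infty$ finishes the proof. ∎

## Appendix D. Extended related works

**Test-time iterations.** The closest work is Ramzi et al. (2023), from which we take the model, the quantity $D$ and the Gaussian average. We know of no later improvement of their bounds.

Anil et al. (2022) study gains on inputs harder than the training data. Liu et al. (2025) show that the expressive power of implicit models grows with the number of iterations. Xiao and Li (2026) show that extra loops can amplify label noise in looped in-context regression. Their mechanism is related to the positive term in (18), although our noise comes from the parametrization and is present in the training loss.

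**Random subspaces.** It is known that the expected residual projector of an anisotropic Gaussian sketch behaves like a ridge resolvent (Dereziński et al., 2020; LeJeune et al., 2024). This already indicates that the isotropy step behind (2) cannot hold. Those results concern quadratic losses, either asymptotically or under a stable-rank condition. Theorem 1 controls the gain itself, for every spectrum and down to a single missing parameter. The reduction of noise by early stopping is classical; see Ali et al. (2019).

**Proof technique.** Differentiating a convex minimizer with respect to a Gaussian matrix and then applying Stein's formulas is an established method in high-dimensional statistics (Bellec and Zhang, 2021; Bellec, 2023). The steps specific to our problem are Lemma A.1, the split of the spectrum at its median, and the cancellation between (18) and (19). Together they remove all dependence on $N$ and on the inner conditioning.
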